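\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cK}{{\cal K}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\tp}{^{\mathrm t}}
\newcommand{\tr}{\mathop{{\rm tr}}}
\newcommand{\co}{\mathop{{\rm co}}}
\newcommand{\lmaxN}{\lambda_{\max,N}}
\newcommand{\lminN}{\lambda_{\min,N}}

\title{A short proof of the strong law of large numbers
for the sequential optimizing strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumon, Takemura and Takeuchi proved that in the $d$-dimensional bounded
forecasting game their sequential optimizing strategy weakly forces the sum
of Reality's moves to be $O(\sqrt{\max(1,v\log v)})$, where $v$ is the sum
of the squared norms of the moves. The strategy starts from training data
which keep its one-round capital ratios away from zero, and nothing is
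assumed about the growth of $v$. We give a short proof of this theorem under
the same hypotheses. The loss of the strategy against hindsight is controlled
by one reflection in a Gaussian integral, and the theorem then follows by
comparison with one constant bet. The proof uses no matrix algebra and no
case distinctions. The same inequalities also yield their second theorem,
which gives an explicit constant when the smallest eigenvalue of the
quadratic variation matrix grows faster than the logarithm of the largest.
\end{abstract}

\noindent
{\it Keywords and phrases:} follow the leader, game-theoretic probability,
Gaussian integral, quadratic variation, strong law of large numbers.

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{shafer-vovk}, the
strong law of large numbers (SLLN) is proved by exhibiting a betting strategy
whose capital is unbounded on every path violating the law. For bounded
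moves, Kumon and Takemura \cite{kumon-takemura} obtained the rate
$O(\sqrt{\log n/n})$ from a strategy based on past averages. Kumon, Takemura
and Takeuchi \cite{ktt} then introduced the sequential optimizing strategy
(SOS), which bets the proportion that has done best on the past moves and on
some artificial training data. Their main theorem is an SLLN for SOS in
which the quadratic variation replaces the number of rounds. Related laws
hold for Bayesian strategies \cite{kltt,smt}, but these do not give the
statement for SOS.

The proof in \cite{ktt} compares SOS with the best constant bet in hindsight.
The difference of their log capitals is bounded by solving a matrix equation
for the increment of the optimal bet and applying determinant identities. The
hindsight capital is bounded from below through an empirical risk neutral
covariance matrix. As this matrix may blow up on the training data, an
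auxiliary event has to be forced, and bounded and unbounded quadratic
variation are treated separately.

In online learning SOS is known as ``follow the leader'' with a logarithmic
barrier. Logarithmic bounds on the loss of such methods against hindsight
were given by Agarwal and Hazan \cite{agarwal-hazan}, by Hazan, Agarwal and
Kale \cite{hak} and, in terms of quadratic variation, by Hazan and Kale
\cite{hazan-kale}. The shortest route that we know in this literature bounds
the loss in each round by a quadratic form in an inverse matrix. It then sums
these forms by the elliptical potential lemma
\cite{lai-wei,cesa-bianchi-lugosi}, using the rank-one update of a
determinant, and bounds the final determinant through its eigenvalues.

In this paper we remove the matrix algebra from the first half of the
argument, and the risk neutral covariance with its case analysis from the
second. We work with a single Gaussian integral. The substitution
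$u\mapsto -u$ shows that the decrease of its logarithm pays for the loss of
SOS in each round, and the Cauchy--Schwarz inequality bounds the total
decrease. One constant bet in the direction of the sum of the moves then
finishes the proof.

Several ingredients are standard. The telescoping of maxima is the strong
follow-the-regularized-leader lemma \cite[Lemma 5]{mcmahan}, and is also used
in \cite{ktt}. Estimating each of its terms by Taylor's theorem is usual in
online learning. The inequality $\log(1+t)\ge t-t^2$ is applied to constant
bets in Chapter 3 of \cite{shafer-vovk}, and deriving a deviation bound from
a guarantee on the capital is a familiar step (e.g.\ \cite{orabona}).
Symmetrization with $\cosh t\le e^{t^2/2}$ is the device used for
conditionally symmetric martingales in \cite{delapena}; we apply it to the
bet instead of the moves. Gaussian weights are used to analyze related
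algorithms in \cite{hek}. The theorems are those of \cite{ktt}, and our
contribution is the proof, in particular the use of (\ref{eq:reflection})
below in place of the matrix computations.

Section \ref{sec:strategy} defines the game and the strategy and states the
theorems. Section \ref{sec:proof} proves them without appeal to any of the
cited results. Section \ref{sec:discussion} relates the argument to the
matrix proofs.

\section{The strategy and the strong law of large numbers}
\label{sec:strategy}

Let $D\subset\R^d$ be a compact set whose convex hull $\co D$ has the origin
as an interior point. We write Skeptic's bets as proportions of his capital.

\bigskip\noindent
\textsc{Bounded Forecasting Game}\\
\textbf{Protocol:}
\begin{quote}
$\cK_0:=1$.\\
FOR $n=1,2,\dots$:\\
\hspace*{1.5em}Skeptic announces $\alpha_n\in\R^d$.\\
\hspace*{1.5em}Reality announces $x_n\in D$.\\
\hspace*{1.5em}$\cK_n=\cK_{n-1}(1+\alpha_n\cdot x_n)$.\\
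END FOR
\end{quote}

\noindent
A strategy {\em weakly forces} a set $E$ of paths $x_1x_2\ldots$ if its
capital is never negative and $\limsup_N\cK_N=\infty$ on each path outside
$E$.

Following \cite{ktt}, fix $\epsilon_0\in(0,1)$ and any training data
$x_{-n_0+1},\dots,x_0\in\R^d$ for which the set
$P=\{\alpha\mid 1+\alpha\cdot x_i\ge0,\ -n_0<i\le0\}$ satisfies
\begin{equation}
\label{eq:training}
1+\alpha\cdot x\ge\epsilon_0,\qquad \forall\alpha\in P,\ \forall x\in D.
\end{equation}
Sums written $\sum_{i\le n}$ start at $i=-n_0+1$ and thus include the
training data. For $n\ge0$ put
\[
\Phi_n(\alpha)=\sum_{i\le n}\log(1+\alpha\cdot x_i).
\]
Inequality (\ref{eq:training}) extends to $x\in\co D$, and hence to a ball
around the origin. So $P$ is compact, and there is a constant $L$ such that
$1+\alpha\cdot x_i\le L$ for all $\alpha\in P$, all $i$ and all paths. Since
$P$ contains no line, the training data span $\R^d$. Thus $\Phi_n$ is
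strictly concave in the interior of $P$ and tends to $-\infty$ at the
boundary. It has a unique maximizer $\alpha_n^*$, which is an interior point,
and
\begin{equation}
\label{eq:stationary}
\nabla\Phi_n(\alpha_n^*)=0.
\end{equation}
The {\em sequential optimizing strategy} is $\alpha_n=\alpha_{n-1}^*$. Its
capital
\[
\cK_N^*=\prod_{n=1}^N(1+\alpha_{n-1}^*\cdot x_n)
\]
is positive by (\ref{eq:training}).

Let $s_N=\sum_{n=1}^Nx_n$ and $V_N=\sum_{n=1}^Nx_nx_n\tp$, so that
$\tr V_N=\sum_{n=1}^N\Vert x_n\Vert^2$. We set $0\log0=0$. The main theorem
of \cite{ktt} is the following.

\begin{theorem}[{\cite[Theorem 2.1]{ktt}}]
\label{thm:main}
For any training data satisfying {\rm (\ref{eq:training})}, SOS weakly forces
\[
E:\ \limsup_N\frac{\Vert s_N\Vert}{\sqrt{\max(1,\tr V_N\log\tr V_N)}}<\infty .
\]
\end{theorem}

The second theorem of \cite{ktt} is conditional. Let $|V_N|$, $\lminN$ and
$\lmaxN$ be the determinant and the extreme eigenvalues of $V_N$, and
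let\footnote{In \cite{ktt} only the second condition is written, and the
first is noted as a consequence. The second can hold without the first only
if $\lmaxN$ increases to $1$. Then $\log|V_N|\le0$, and the ratio in Theorem
\ref{thm:second} is non-positive whenever it is defined.}
\[
E':\ \lminN\to\infty\quad\text{and}\quad\frac{\log\lmaxN}{\lminN}\to0 .
\]

\begin{theorem}[{\cite[Theorem 2.2]{ktt}}]
\label{thm:second}
For any training data satisfying {\rm (\ref{eq:training})}, SOS weakly forces
\[
E'\ \Rightarrow\ \limsup_N\frac{s_N\tp V_N^{-1}s_N}{\log|V_N|}\le1 .
\]
\end{theorem}

\section{Proofs of the theorems}
\label{sec:proof}

The first two subsections contain the whole proof of Theorem \ref{thm:main}.
The third concerns only Theorem \ref{thm:second}. We fix an arbitrary path.

\subsection{Bounding the loss against hindsight by a Gaussian integral}

For $n\ge0$ define
\[
Q_n(u)=\frac12\sum_{i\le n}(u\cdot x_i)^2,\qquad
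Z_n=\int_{\R^d}e^{-Q_n(u)}\,du .
\]
As the training data span $\R^d$, the form $Q_n$ is positive definite and
$Z_n$ is finite.

\begin{lemma}
\label{lem:loss}
With $C=L^2/\epsilon_0^2$, for every $N\ge1$,
\[
\Phi_N(\alpha_N^*)\le\Phi_0(\alpha_0^*)+\log\cK_N^*+C\log\frac{Z_0}{Z_N}.
\]
\end{lemma}

\begin{proof}
For $n\ge1$ let $m_n=\max_u\{u\cdot x_n-Q_n(u)\}\ge0$, attained at $u_n$.
Completing the square gives $u\cdot x_n-Q_n(u)=m_n-Q_n(u-u_n)$. By the
reflection $u\mapsto-u$ and the inequality $\cosh t\le e^{t^2/2}$,
\begin{equation}
\label{eq:reflection}
e^{m_n}Z_n=\int e^{u\cdot x_n-Q_n(u)}\,du
=\int\cosh(u\cdot x_n)\,e^{-Q_n(u)}\,du\le Z_{n-1}.
\end{equation}

The second derivative of $\Phi_n$ in a direction $h$ is
$-\sum_{i\le n}(h\cdot x_i)^2/(1+\alpha\cdot x_i)^2\le-2Q_n(h)/L^2$. Hence for
interior points $\alpha$ and $\alpha+h$ of $P$,
\begin{equation}
\label{eq:taylor}
\Phi_n(\alpha+h)-\Phi_n(\alpha)\le h\cdot\nabla\Phi_n(\alpha)-Q_n(h)/L^2 .
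\end{equation}
Put $p_n=1+\alpha_{n-1}^*\cdot x_n\ge\epsilon_0$. By (\ref{eq:stationary}) for
$\Phi_{n-1}$ we have $\nabla\Phi_n(\alpha_{n-1}^*)=x_n/p_n$. Writing
$\alpha_n^*-\alpha_{n-1}^*=(L^2/p_n)u$, we get from (\ref{eq:taylor}) and
(\ref{eq:reflection})
\begin{equation}
\label{eq:step}
\Phi_n(\alpha_n^*)-\Phi_n(\alpha_{n-1}^*)
\le\frac{L^2}{p_n^2}\bigl(u\cdot x_n-Q_n(u)\bigr)
\le Cm_n\le C\log\frac{Z_{n-1}}{Z_n}.
\end{equation}
Substitute $\Phi_n(\alpha_{n-1}^*)=\Phi_{n-1}(\alpha_{n-1}^*)+\log p_n$ and
sum over $n=1,\dots,N$.
\end{proof}

\subsection{Comparison with one constant bet}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $s_{0,N}=\sum_{i\le N}x_i$ and $v_N=3+\sum_{i\le N}\Vert x_i\Vert^2$, so
that $1\le\log v_N\le v_N$. By the Cauchy--Schwarz inequality
$Q_N(u)\le v_N\Vert u\Vert^2/2$, whence $Z_N\ge(2\pi/v_N)^{d/2}$. Lemma
\ref{lem:loss} therefore gives a constant $B$, independent of $N$ and of the
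path, such that
\begin{equation}
\label{eq:upper}
\Phi_N(\alpha_N^*)\le\log\cK_N^*+B\log v_N .
\end{equation}

Fix $\rho>0$ with $\rho\Vert x_i\Vert\le1/2$ for all $i$. Let $\beta$ be a
vector of length $\rho\sqrt{(\log v_N)/v_N}\le\rho$ in the direction of
$s_{0,N}$ (in any direction if $s_{0,N}=0$). Then $|\beta\cdot x_i|\le1/2$
for all $i$, so $\beta\in P$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
\[
\Phi_N(\alpha_N^*)\ge\Phi_N(\beta)
\ge\Vert\beta\Vert\,\Vert s_{0,N}\Vert-\Vert\beta\Vert^2v_N .
\]
Together with (\ref{eq:upper}) this reads
\begin{equation}
\label{eq:capital}
\log\cK_N^*\ge
\Bigl(\frac{\rho\Vert s_{0,N}\Vert}{\sqrt{v_N\log v_N}}-\rho^2-B\Bigr)\log v_N .
\end{equation}
Now $s_{0,N}-s_N$ and $v_N-\tr V_N$ do not depend on $N$. In particular
$v_N\log v_N$ is at most a constant times $\max(1,\tr V_N\log\tr V_N)$. So
outside $E$ the fraction in (\ref{eq:capital}) is unbounded, and hence so is
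$\cK_N^*$.
\end{proof}

\subsection{The constant under the eigenvalue condition}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Take a path in $E'$ on which $\cK_N^*$ is bounded. Write
$\ell_N=\log|V_N|\to\infty$ and $q_N=s_N\tp V_N^{-1}s_N$ for large $N$. We
must show $\limsup_Nq_N/\ell_N\le1$.

Apply (\ref{eq:taylor}) with $\alpha=\alpha_N^*$ and $h=-\alpha_N^*$. Using
$\Phi_N(0)=0$, (\ref{eq:stationary}), (\ref{eq:upper}) and $E'$, we obtain
\[
\tfrac12\lminN\Vert\alpha_N^*\Vert^2\le Q_N(\alpha_N^*)
\le L^2\Phi_N(\alpha_N^*)=O(\log v_N)=o(\lminN).
\]
Thus $\alpha_N^*\to0$. Consequently $1+\alpha\cdot x_i\to1$ as $n\to\infty$,
uniformly in $i$ and in $\alpha$ on the segment from $\alpha_{n-1}^*$ to
$\alpha_n^*$. The derivation of (\ref{eq:step}) uses the bounds $L$ and
$\epsilon_0$ only on this segment, so (\ref{eq:step}) holds with $C$ replaced
by numbers $C_n\to1$. Moreover $Z_N=(2\pi)^{d/2}|V_N+U_0|^{-1/2}$ with
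$U_0=\sum_{i\le0}x_ix_i\tp$, and $V_N^{-1}U_0\to0$. Hence
$\log(Z_0/Z_N)=\ell_N/2+O(1)$. The terms $\log(Z_{n-1}/Z_n)$ are non-negative
and their sum diverges, so summing (\ref{eq:step}) gives
\begin{equation}
\label{eq:sharp}
\Phi_N(\alpha_N^*)\le\bigl(\tfrac12+o(1)\bigr)\ell_N .
\end{equation}

We need only consider rounds with $q_N>0$. For these take
$\beta=\sqrt{\ell_N/q_N}\,V_N^{-1}s_N$. Then
$\beta\cdot s_N=\sqrt{\ell_Nq_N}$ and $\beta\tp V_N\beta=\ell_N$, so that
$\Vert\beta\Vert^2\le d(\log\lmaxN)/\lminN\to0$. The training data thus
contribute $o(1)$ to $\Phi_N(\beta)$, and the expansion
$\log(1+t)=t-(\frac12+o(1))t^2$ holds uniformly in the other terms. Therefore
\[
\Phi_N(\alpha_N^*)\ge\Phi_N(\beta)
=\sqrt{\ell_Nq_N}-\bigl(\tfrac12+o(1)\bigr)\ell_N .
\]
Comparing with (\ref{eq:sharp}) we get $\sqrt{q_N/\ell_N}\le1+o(1)$.
\end{proof}

\section{Some discussions}
\label{sec:discussion}

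Our proof can be translated into the language of the earlier ones. With
$U_n=\sum_{i\le n}x_ix_i\tp$ we have $2m_n=x_n\tp U_n^{-1}x_n$ and
$Z_n=(2\pi)^{d/2}|U_n|^{-1/2}$. Hence (\ref{eq:reflection}) is a one-line
proof of
\[
x_n\tp U_n^{-1}x_n\le\log\frac{|U_n|}{|U_{n-1}|},
\]
the inequality behind the elliptical potential lemma. Another approach to
that lemma, through eigenvalue perturbation, is given in \cite{cva}. For
Theorem \ref{thm:main} neither $m_n$ nor $Z_n$ has to be evaluated, and this
is why inverses, determinants and eigenvalues do not appear.

The shortening does not weaken the estimates. The constant $C_1$ of
\cite{ktt} is an admissible $L$, and with this choice the last term in Lemma
\ref{lem:loss} is half of the corresponding bound in Lemma 3.2 of
\cite{ktt}. This factor of two is what lets the same inequality give the
constant $1$ in Theorem \ref{thm:second}, for which \cite{ktt} uses a
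separate approximation.

Finally, (\ref{eq:capital}) holds at every round. It shows that the capital
of SOS tends to infinity along every sequence of rounds on which the ratio in
Theorem \ref{thm:main} tends to infinity.

\end{document}
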